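# The Linearized ADMM Generically Converges to Local Minimizers of Three-Block Piecewise Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Zhang, Yang, Wang and Chen proved that a linearized alternating direction method of multipliers (ADMM) for a three-block nonconvex problem converges to a critical point, provided that the iterates are bounded and a merit function has the Kurdyka-Łojasiewicz property. That point may be a saddle. We strengthen the conclusion for piecewise quadratic data, without changing the algorithm. The parameters obey explicit inequalities that allow any dual step size in $(0,2)$, and the two linearization parameters have a fixed ratio. We exclude countably many values of the linearization parameters. Then, for every initial point and almost every right-hand side and linear perturbation of the objective, either the objective tends to $-\infty$ or the iterates converge linearly to a strict local minimizer. For the least squares loss, under an injectivity condition and a natural initialization, the objective need not be perturbed. Examples show that exceptional parameter values occur, that random initialization cannot replace generic data, and that the result fails for general semialgebraic functions.

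**INDEX TERMS** Alternating direction method of multipliers, background/foreground extraction, linear convergence, local minimizer, nonconvex optimization, saddle avoidance.

## I. INTRODUCTION

We consider the problem

$$\min_{x,y,z}\ f(x)+g(y)+h(z)-\langle v,(x,y)\rangle\quad\text{s.t.}\quad Ax+By+z=b. \tag{1}$$

Here $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ and $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous, and $h:\mathbb R^l\to\mathbb R$ has an $L$-Lipschitz gradient. With $v=0$, this model splits a blurred and noisy video $b$ into a foreground $x$, a background $y$ and noise $z$ [13], [15]. The vector $v=(v_x,v_y)$ is a perturbation, which may be arbitrarily small.

Write $w=(x,y)$, $C=[A\ B]$, $\omega=(x,y,z,\lambda)$ and $\rho=Cw+z-b$. Problem (1) amounts to minimizing

$$F_v(w):=f(x)+g(y)+h(b-Cw)-\langle v,w\rangle ,$$

and its augmented Lagrangian is

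$$L_\beta(\omega):=f(x)+g(y)+h(z)-\langle v,w\rangle-\langle\lambda,\rho\rangle+\tfrac\beta2\|\rho\|^2 .$$

Zhang, Yang, Wang and Chen [15] proposed the following method, whose first two subproblems are proximal steps on $f$ and $g$.

**Algorithm 1 (LADMM).** Choose $\omega^0$ and $\alpha,\beta,r,s>0$. For $k=0,1,\dots$, compute

$$\begin{aligned}
x^{k+1}&\in\arg\min_x\ L_\beta(x,y^k,z^k,\lambda^k)+\tfrac12\|x-x^k\|^2_{rI-\beta A^TA},\\
y^{k+1}&\in\arg\min_y\ L_\beta(x^{k+1},y,z^k,\lambda^k)+\tfrac12\|y-y^k\|^2_{sI-\beta B^TB},\\
z^{k+1}&\in\arg\min_z\ L_\beta(x^{k+1},y^{k+1},z,\lambda^k),\\
\lambda^{k+1}&=\lambda^k-\alpha\beta\rho^{k+1}.
\end{aligned}$$

Terms that do not involve the minimization variable are dropped from each subproblem.

The main result of [15], Theorem 19, treats convex $g$, $\alpha<(1+\sqrt5)/2$ and sufficiently large $\beta,r,s$. It states that a bounded sequence has finite length and converges to a critical point if a merit function has the Kurdyka-Łojasiewicz (KL) property. Conclusions of the same kind appear in [11], [13], and dual step sizes in $(0,2)$ are treated in [1], [4], [14]. For many piecewise quadratic models, linear convergence to a critical point follows from the KL exponents computed in [7]. Recent papers study subsequential convergence to directional stationary points [8] and convergence from a neighborhood of a solution [12]. These results do not exclude a saddle as the limit from an arbitrary start.

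For smooth problems, the stable manifold theorem shows that randomly initialized first-order methods avoid strict saddles [6], and this includes certain primal-dual methods [5]. The closest nonsmooth result we know is due to Davis and Drusvyatskiy [2]. They show that proximal methods avoid active strict saddles of weakly convex functions, which yields local minimizers after a generic linear perturbation of a semialgebraic problem. Their methods are *damped*: each step is averaged with the previous iterate, so that the iteration map is invertible. Algorithm 1 has no damping. Thresholding can send an open set to a single point, so the preimage of a stable manifold need not be a null set.

We prove that Algorithm 1 nevertheless finds local minimizers when $f,g,h$ are piecewise quadratic and the parameters satisfy Assumption 7.

- Fix $s/r$. For all but countably many $r$, every initial point and almost every $(v,b)$, either $F_v(w^k)\to-\infty$ or the iterates converge linearly to a strict local minimizer (Theorem 13). Boundedness of the iterates is not assumed, and both $f$ and $g$ may be nonconvex and discontinuous.
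- For $h=\frac12\|\cdot\|^2$, under an injectivity condition and a natural initialization, one may take $v=0$ and almost any $b$ (Corollary 14).
- Some restriction on the functions is unavoidable. There is a semialgebraic problem for which the conclusion fails on a nonempty open set of parameters, perturbations and initial points (Example 16).

Our class contains the MCP, SCAD, capped $\ell_1$ and $\ell_0$ penalties, polyhedral and cardinality constraints, and the least squares and Huber losses. It does not contain the bridge, fraction and logistic penalties tested in [15].

The main step is Lemma 12. Along a fixed sequence of quadratic pieces, the iterates are affine in $v$ and rational in $r$. For very large $r$, a change of $v$ moves a saddle but hardly moves the iterate, so it excites an unstable direction. We then carry this property down to all but finitely many admissible $r$. Generic step sizes were used for saddle avoidance by gradient descent in [9]. In our setting, however, the iteration map may be singular on open sets for every step size.

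Section II describes the piecewise affine structure of the problem, Section III proves the main theorem, and Section IV gives an application and the counterexamples.

## II. PRELIMINARIES

The orthogonal projection onto a subspace $T$ is denoted by $\Pi_T$, and the indicator function of a set $P$ by $\delta_P$. The *direction space* of a convex set is the linear subspace parallel to its affine hull. We count the empty set as a proper affine subspace.

**Definition 1:** A function $\varphi$ is *piecewise quadratic* if

$$\varphi=\min_{i\in I}\,(q_i+\delta_{P_i}),$$

where $I$ is finite and nonempty, each $q_i$ is a polynomial of degree at most two, and each *piece* $P_i$ is a nonempty closed convex polyhedron. An index $i$ is *active* at $x$ if $x\in P_i$ and $q_i(x)=\varphi(x)$.

Such functions are proper and lower semicontinuous, and a proper finite sum of them is again piecewise quadratic. In Sections II and III we fix such representations of $f$, $g$ and $h$.

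**Definition 2:** Let $\varphi$ be $f$ or $g$. Take a nonempty face of some $P_i$, with affine hull $\mathcal A$ and direction space $T$. The affine space

$$\{(x,\xi):x\in\mathcal A,\ \xi-\nabla q_i(x)\in T^\perp\}$$

is called a *sheet* of $\varphi$. It determines $T$ and the symmetric operator $D=\Pi_T\nabla^2q_i|_T$.

A *sheet of $h$* is the graph of $\nabla q_i$, where $q_i$ agrees with $h$ on some nonempty open set. Its Hessian $H=\nabla^2q_i$ satisfies $\|H\|\le L$.

**Lemma 3:** (i) Let $\varphi$ be $f$ or $g$. Suppose that $\varphi(x)<\infty$ and

$$\varphi(x')\ge\varphi(x)+\langle\xi,x'-x\rangle-\tfrac r2\|x'-x\|^2\quad\text{for all }x'. \tag{2}$$

Then $(x,\xi)$ lies on a sheet with $D+rI\succeq0$. Moreover, $\xi-\nabla q_i(x)$ is normal to $P_i$ at $x$ for every active $i$.

(ii) Every pair $(z,\nabla h(z))$ lies on a sheet of $h$.

*Proof:* (i) For active $i$, the point $x$ minimizes $q_i-\langle\xi,\cdot\rangle+\frac r2\|\cdot-x\|^2$ over $P_i$. This gives the normality. The first- and second-order necessary conditions on the face containing $x$ in its relative interior give the sheet.

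(ii) The finitely many closed sets $\{z:h(z)=q_i(z)\}$ cover $\mathbb R^l$, so the union of their interiors is dense. The claim holds on this union and extends by continuity of $\nabla h$. □

**Definition 4:** A *mode* $\Gamma$ is a product of one sheet of each of $f$, $g$ and $h$. We write its points as $\zeta=(w,z,\xi_w,\xi_z)$, where $\xi_w=(\xi_x,\xi_y)$, and associate with it

$$T=T_f\times T_g,\qquad D=\operatorname{diag}(D_f,D_g),\qquad S_\Gamma=D+\Pi_TC^THC|_T .$$

The mode is *nonsingular* if $S_\Gamma$ is invertible on $T$. It is a *saddle mode* if it is nonsingular and $S_\Gamma$ has a negative eigenvalue. When $T=\{0\}$, we regard $S_\Gamma$ as positive definite.

There are finitely many modes. Define the linear map

$$\pi(\zeta):=(\xi_w-C^T\xi_z,\ Cw+z).$$

The stationarity equations of (1) in a mode then read $\pi(\zeta)=(v,b)$.

The direction space of $\Gamma$ consists of the vectors $(d,e,\eta,He)$ with $d\in T$ and $\Pi_T\eta=Dd$. Those mapped by $\pi$ to a given $(v',b')$ are exactly the ones determined by

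$$d\in T,\quad S_\Gamma d=\Pi_T(v'+C^THb'),\quad e=b'-Cd,\quad \eta=v'+C^THe. \tag{3}$$

Hence $\pi|_\Gamma$ is a bijection onto $\mathbb R^{m+n+l}$ if and only if $\Gamma$ is nonsingular.

**Definition 5:** The pair $(v,b)$ is *regular* if it lies in no set $\pi(\Gamma)$ with $\Gamma$ singular and in no set $\pi(\Gamma\cap\Gamma')$ with $\Gamma\ne\Gamma'$.

A linear subspace $\mathcal V\subseteq\mathbb R^{m+n}$ is *sufficient* if, for every piece $P$ of $f$ and every piece $P'$ of $g$, the direction space of $P\times P'$ meets $\mathcal V^\perp$ only at $0$.

The whole space is always sufficient. If $\mathcal V$ is sufficient, then $\mathcal V+T^\perp=\mathbb R^{m+n}$ for every mode. The next lemma is a polyhedral form of the classical genericity of nondegenerate optimality conditions [3], [10].

**Lemma 6:** Let $\mathcal V$ be sufficient. There is a finite union $\mathcal B$ of proper affine subspaces of $\mathbb R^l$ such that, for $b\notin\mathcal B$, the pair $(v,b)$ is regular for all $v\in\mathcal V$ outside finitely many proper affine subspaces of $\mathcal V$. If $h$ is quadratic and $\operatorname{range}C^T\subseteq\mathcal V$, one may take $\mathcal B=\emptyset$.

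*Proof:* We first show that none of the affine sets excluded in Definition 5 contains $\mathcal V\times\mathbb R^l$.

Suppose that $S_\Gamma d=0$ with $0\ne d\in T$. By (3), the function $\langle d,v+C^THb\rangle$ is constant on $\pi(\Gamma)$. It is not constant on $\mathcal V\times\mathbb R^l$, because $d\notin\mathcal V^\perp$. This settles every set that involves a singular mode.

Now let $\Gamma,\Gamma'$ be nonsingular with $\pi(\Gamma\cap\Gamma')\supseteq\mathcal V\times\mathbb R^l$. By injectivity, a point of either mode that is mapped into $\mathcal V\times\mathbb R^l$ belongs to both. Every nonempty fiber of $\Gamma$ over a point $(w,z)$ is a translate of $T^\perp\times\{0\}$. Since $\mathcal V+T^\perp$ is the whole space, that fiber contains such a point. The same holds for $\Gamma'$. The two modes therefore have the same projection on $(w,z)$, and hence the same $T$. Their fibers are parallel and intersect, so $\Gamma=\Gamma'$.

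For each excluded set $Y$, the set $\{b:\mathcal V\times\{b\}\subseteq Y\}$ is thus a proper affine subspace. Let $\mathcal B$ be the union of these subspaces.

If $h$ is quadratic, it has one sheet, and each $Y$ is invariant under adding $(-C^THe,e)$ for any $e\in\mathbb R^l$. When $\operatorname{range}C^T\subseteq\mathcal V$, an inclusion $\mathcal V\times\{b\}\subseteq Y$ would then give $\mathcal V\times\mathbb R^l\subseteq Y$. So $\mathcal B=\emptyset$. □

## III. CONVERGENCE ANALYSIS

The following conditions hold throughout this section.

**Assumption 7:**

(i) $f,g,h$ are piecewise quadratic, and $h$ is real-valued with an $L$-Lipschitz gradient.

(ii) $\alpha\in(0,2)$ and $\beta(\beta-L)>2\alpha L^2/(1-\sigma)^2$, where $\sigma:=|1-\alpha|$.

(iii) $s=\kappa r$ for a fixed $\kappa>0$, and $rI\succ\beta A^TA$, $sI\succ\beta B^TB$.

(iv) $\mathcal V$ is a sufficient subspace, for instance $\mathbb R^{m+n}$.

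For $\alpha\le1$, condition (ii) is the penalty condition of [15]. For $1<\alpha<(1+\sqrt5)/2$, that paper requires $\beta(\beta-L)>2\alpha^2L^2/(1+\alpha-\alpha^2)$. This implies (ii), since $\alpha(2-\alpha)^2-(1+\alpha-\alpha^2)=(\alpha-1)^3>0$.

Our statements concern any sequence generated by Algorithm 1, with any choice among multiple minimizers. Define

$$\begin{aligned}
\xi_x^{k+1}&:=v_x+A^T(\lambda^k-\beta\rho^k)-r(x^{k+1}-x^k),\\
\xi_y^{k+1}&:=v_y+B^T\big(\lambda^k-\beta\rho^k-\beta A(x^{k+1}-x^k)\big)-s(y^{k+1}-y^k),\\
\xi_z^{k+1}&:=\lambda^k-\beta\rho^{k+1}.
\end{aligned}\tag{4}$$

The $x$-subproblem minimizes $f$ plus a quadratic whose Hessian is $rI$ and whose gradient at $x^{k+1}$ is $-\xi_x^{k+1}$. Thus $(x^{k+1},\xi_x^{k+1})$ satisfies (2). The same holds for $y$ with $s$ in place of $r$, and $\xi_z^{k+1}=\nabla h(z^{k+1})$. By Lemma 3, for each $k\ge1$ we can select a mode $\Gamma_k$ such that

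$$\zeta^k:=(w^k,z^k,\xi_w^k,\xi_z^k)\in\Gamma_k,\qquad D_f+rI\succeq0,\qquad D_g+sI\succeq0. \tag{5}$$

Fix $\nu>1$ with $\beta(\beta-L)>2\nu\alpha L^2/(1-\sigma)^2$, and set

$$\theta:=\frac{\nu\alpha\beta\sigma}{1-\sigma},\qquad \Phi(\omega):=L_\beta(\omega)+\theta\|\rho\|^2 .$$

Note that $\Phi$ does not depend on $r$ or $s$. Call $\omega$ *consistent* if $f(x)+g(y)<\infty$ and $\lambda=\nabla h(z)+(1-\alpha)\beta\rho$. By (4) and the dual update, $\omega^k$ is consistent for all $k\ge1$. The following estimate is the standard one from [1], [4], [13], [15].

**Lemma 8:** There is $a>0$ such that, whenever $\omega^k$ is consistent,

$$F_v(w^k)\le\Phi(\omega^k),\qquad \Phi(\omega^{k+1})+a\|\omega^{k+1}-\omega^k\|^2\le\Phi(\omega^k).$$

*Proof:* At a consistent point,

$$\Phi=f(x)+g(y)-\langle v,w\rangle+h(z)-\langle\nabla h(z),\rho\rangle+\big((\alpha-\tfrac12)\beta+\theta\big)\|\rho\|^2 .$$

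Since $\theta\ge(1-\alpha)\beta$, the last coefficient is at least $\beta/2>L/2$. The first claim follows from $h(z-\rho)\le h(z)-\langle\nabla h(z),\rho\rangle+\frac L2\|\rho\|^2$.

Let $\Delta$ denote the change from step $k$ to step $k+1$. The $z$-subproblem is $(\beta-L)$-strongly convex, so the four updates give

$$\Delta L_\beta\le-\tfrac12\|\Delta x\|^2_{rI-\beta A^TA}-\tfrac12\|\Delta y\|^2_{sI-\beta B^TB}-\tfrac{\beta-L}2\|\Delta z\|^2+\alpha\beta\|\rho^{k+1}\|^2 .$$

Consistency gives $\beta\rho^{k+1}=(1-\alpha)\beta\rho^k-\big(\nabla h(z^{k+1})-\nabla h(z^k)\big)$. By convexity of the square,

$$\|\rho^{k+1}\|^2\le\sigma\|\rho^k\|^2+\frac{L^2}{\beta^2(1-\sigma)}\|\Delta z\|^2 .$$

Multiply this by $\nu\alpha\beta/(1-\sigma)=\theta+\nu\alpha\beta$ and add it to the bound on $\Delta L_\beta$. In the resulting bound on $\Delta\Phi$, the coefficient of $\|\Delta z\|^2$ is negative by the choice of $\nu$, and that of $\|\rho^{k+1}\|^2$ is $-(\nu-1)\alpha\beta$. Finally, $\Delta\lambda=-\alpha\beta\rho^{k+1}$. □

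**Lemma 9:** Let $(v,b)$ be regular, and suppose that $F_v(w^k)$ does not tend to $-\infty$. Then $\zeta^k$ converges to a point $\zeta^*$ with $\pi(\zeta^*)=(v,b)$, and $\omega^k\to\omega^*:=(w^*,z^*,\xi_z^*)$. Exactly one mode $\Gamma$ contains $\zeta^*$. It is nonsingular, and $\Gamma_k=\Gamma$ for all large $k$.

*Proof:* By Lemma 8, the nonincreasing sequence $\{\Phi(\omega^k)\}_{k\ge1}$ is bounded below. Hence $\omega^{k+1}-\omega^k\to0$ and $\rho^k\to0$. From (4) we obtain

$$\xi_z^k-\lambda^k\to0,\qquad \pi(\zeta^k)\to(v,b),\qquad \zeta^{k+1}-\zeta^k\to0 .$$

If a mode $\Gamma$ is selected infinitely often, then $(v,b)$ lies in the closed set $\pi(\Gamma)$. By regularity, $\Gamma$ is nonsingular, so the corresponding subsequence of $\zeta^k$ tends to $(\pi|_\Gamma)^{-1}(v,b)$.

Thus the distance from $\zeta^k$ to a finite set tends to zero. Since successive differences vanish, $\zeta^k$ converges. Its limit lies in every mode selected infinitely often, and regularity allows it to lie in only one mode. □

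**Lemma 10:** In the setting of Lemma 9, suppose that $S_\Gamma\succ0$. Then there is $c>0$ such that

$$F_v(w)\ge F_v(w^*)+c\|w-w^*\|^2\quad\text{for all }w\text{ near }w^*. \tag{6}$$

*Proof:* Since only one mode contains $\zeta^*$, each of the pairs $(x^*,\xi_x^*)$, $(y^*,\xi_y^*)$ and $(z^*,\xi_z^*)$ lies on only one sheet. By Lemma 3(ii) and continuity of $\nabla h$, the function $h$ is quadratic near $z^*$, with Hessian $H$.

By lower semicontinuity, (2) passes to the limit $(x^*,\xi_x^*)$. Let $i$ be active for $f$ at $x^*$. By Lemma 3(i), the vector $\eta_i:=\xi_x^*-\nabla q_i(x^*)$ is normal to $P_i$ at $x^*$. The face of $P_i$ exposed by $\eta_i$ defines a sheet through $(x^*,\xi_x^*)$, which must be the $f$-sheet of $\Gamma$. Consequently, every direction $d_x$ tangent to $P_i$ at $x^*$ with $\langle\eta_i,d_x\rangle=0$ satisfies

$$d_x\in T_f,\qquad \langle d_x,\nabla^2q_i\,d_x\rangle=\langle d_x,D_fd_x\rangle .$$

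The same holds for every active piece $(q_j',P_j')$ of $g$, with normal vector $\eta_j'$.

Near $w^*$, consider the quadratic

$$Q(w)=q_i(x)+q_j'(y)+h(b-Cw)-\langle v,w\rangle .$$

Since $\xi_w^*=v+C^T\nabla h(z^*)$, we have $\nabla Q(w^*)=-(\eta_i,\eta_j')$. Suppose that quadratic growth of $Q$ on $P_i\times P_j'$ fails. Then there are points $w^*+t_pd_p$ of this polyhedron with $t_p\downarrow0$, $\|d_p\|=1$, $d_p\to d$ and

$$t_p\langle\nabla Q(w^*),d_p\rangle+\tfrac12t_p^2\langle d_p,\nabla^2Q\,d_p\rangle\le o(t_p^2).$$

The first term is nonnegative. It follows that $\langle\eta_i,d_x\rangle=\langle\eta_j',d_y\rangle=0$ and $\langle d,\nabla^2Q\,d\rangle\le0$. Hence $d\in T$ and $\langle d,S_\Gamma d\rangle\le0$, a contradiction.

So every pair of active pieces has quadratic growth. Every other pair exceeds $F_v(w^*)$ by a positive constant near $w^*$, by lower semicontinuity. Taking the minimum over the finitely many pairs gives (6). □

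It remains to exclude saddle modes. Fix a mode $\Gamma$, and suppose that $D_f+rI$ and $D_g+sI$ are invertible. Then (4), the dual update and the requirement $\zeta^{k+1}\in\Gamma$ determine $\omega^{k+1}$.

Indeed, let $(\bar x,\bar\xi)$ be a point of the $f$-sheet. Then

$$x^{k+1}=\bar x+(D_f+rI)^{-1}\Pi_{T_f}\big(v_x+A^T(\lambda^k-\beta\rho^k)+r(x^k-\bar x)-\bar\xi\big).$$

There is a similar formula for $y^{k+1}$, and $z^{k+1}$ solves a linear system with matrix $H+\beta I\succ0$. Therefore

$$\omega^{k+1}=M_\Gamma(r)\,\omega^k+K_\Gamma(r)\,v+c_\Gamma(r,b). \tag{7}$$

The matrices $M_\Gamma$ and $K_\Gamma$ are rational in $r$ and independent of $b$, and

$$M_\Gamma(r)=O(1),\qquad K_\Gamma(r)=O(1/r)\qquad\text{as }r\to\infty. \tag{8}$$

We use (7) as a formula, whether or not Algorithm 1 would actually select $\Gamma$.

Let $I_\Gamma$ be the open half-line of those $r$ that satisfy Assumption 7(iii), $D_f+rI\succ0$ and $D_g+\kappa rI\succ0$. Define

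$$E_\Gamma(r):=\{e:M_\Gamma(r)^ke\to0\},$$

$$U_\Gamma:=\{(w,z,\lambda):w\in T,\ \lambda=Hz+(1-\alpha)\beta(Cw+z)\}.$$

On $U_\Gamma$, define the quadratic form

$$\Phi_\Gamma(w,z,\lambda):=\tfrac12\langle w,Dw\rangle+\tfrac12\langle z,Hz\rangle-\langle\lambda,Cw+z\rangle+(\tfrac\beta2+\theta)\|Cw+z\|^2 .$$

**Lemma 11:** Let $\Gamma$ be nonsingular and $r\in I_\Gamma$. Then

(i) $\Phi_\Gamma\ge0$ on $U_\Gamma\cap E_\Gamma(r)$;

(ii) $M_\Gamma(r)$ has no eigenvalue of modulus one.

*Proof:* Consider (1) with $v=0$, $b=0$ and the three functions

$$\tfrac12\langle x,D_fx\rangle+\delta_{T_f}(x),\qquad \tfrac12\langle y,D_gy\rangle+\delta_{T_g}(y),\qquad \tfrac12\langle z,Hz\rangle .$$

Its subproblems are strongly convex, so one step of Algorithm 1 is multiplication by $M=M_\Gamma(r)$. Its consistent points form $U_\Gamma$, which therefore contains the range of $M$. Lemma 8 needs no lower bound on the objective, and it gives

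$$\Phi_\Gamma(Me)+a\|Me-e\|^2\le\Phi_\Gamma(e)\qquad(e\in U_\Gamma). \tag{9}$$

If $e\in U_\Gamma$ and $M^ke\to0$, then $\Phi_\Gamma(M^ke)$ decreases to zero. This proves (i).

Let $Mu=\mu u$ with $|\mu|=1$ and $u\ne0$ complex. The real and imaginary parts of $u$ lie in $U_\Gamma$ and have bounded orbits. By (9), $\|M^{k+1}u-M^ku\|=|\mu-1|\,\|u\|$ tends to zero, so $\mu=1$.

We may then take $u=(w,z,\lambda)$ real. At a fixed point we have $w\in T$, $z=-Cw$, $\lambda=Hz$ and $Dw=\Pi_TC^T\lambda$. Thus $S_\Gamma w=0$, which forces $u=0$. This contradiction proves (ii). □

Now take any finite list of modes $\Gamma_1,\dots,\Gamma_p$ whose last entry $\Gamma=\Gamma_p$ is nonsingular. Let $\omega^p$ be the result of applying the corresponding maps (7) to $\omega^0$. Let $\omega_\Gamma(v,b)$ consist of the components $(w,z,\xi_z)$ of $(\pi|_\Gamma)^{-1}(v,b)$, and let $Z$ be its linear part in $v$. For $v\in\mathcal V$,

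$$\omega^p-\omega_\Gamma(v,b)=J(r)v+c(r,b,\omega^0), \tag{10}$$

where

$$J(r):=\Big(\sum_{j=1}^pM_{\Gamma_p}(r)\cdots M_{\Gamma_{j+1}}(r)K_{\Gamma_j}(r)-Z\Big)\Big|_{\mathcal V}.$$

The map $J(r)$ is rational in $r$ and independent of $b$ and $\omega^0$.

**Lemma 12:** If $\Gamma$ is a saddle mode, then $\operatorname{range}J(r)\not\subseteq E_\Gamma(r)$ for all but finitely many $r\in I_\Gamma$.

*Proof:* *Step 1: large $r$.* Let $\nabla q$ define the $h$-sheet of $\Gamma$. For every $v$, both $\omega^p$ and $\omega_\Gamma(v,b)$ have their $w$-component in the product of the affine hulls defining $\Gamma$, and both satisfy $\lambda=\nabla q(z)+(1-\alpha)\beta\rho$. These conditions define an affine space with direction space $U_\Gamma$. Hence $\operatorname{range}J(r)\subseteq U_\Gamma$.

Choose $d\in T$ with $\langle d,S_\Gamma d\rangle<0$. Since $\mathcal V$ is sufficient, there is $\hat v\in\mathcal V$ with $\Pi_T\hat v=S_\Gamma d$. By (3), $Z\hat v=(d,-Cd,-HCd)$. By (8), $J(r)\hat v\to-Z\hat v$ as $r\to\infty$. Since $\Phi_\Gamma$ does not depend on $r$,

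$$\Phi_\Gamma(J(r)\hat v)\to\Phi_\Gamma(-Z\hat v)=\tfrac12\langle d,S_\Gamma d\rangle<0 .$$

Lemma 11(i) shows that $J(r)\hat v\notin E_\Gamma(r)$ for all large $r$.

*Step 2: a polynomial that detects instability.* Regard $M=M_\Gamma$ and $J$ as matrices over the field $\mathbb R(r)$ of rational functions. By the Cayley-Hamilton theorem, there is a monic polynomial $\chi$ over this field, of least degree $N$, such that $\chi(M)J=0$. Step 1 gives $J\ne0$, so $N\ge1$.

The matrices $J,MJ,\dots,M^{N-1}J$ are linearly independent over $\mathbb R(r)$. When they are arranged as the columns of one matrix, some $N\times N$ minor is a nonzero rational function. Let $\mathcal F$ be the finite set consisting of the real zeros of this minor and the real poles of $M$, $J$ and the coefficients of $\chi$.

For real $r\notin\mathcal F$, the specialization $\chi_r$ is the minimal polynomial of the restriction of $M(r)$ to the smallest invariant subspace containing $\operatorname{range}J(r)$. In particular, its roots are eigenvalues of $M(r)$, and

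$$\operatorname{range}J(r)\subseteq E_\Gamma(r)\iff\text{all roots of }\chi_r\text{ have modulus less than }1. \tag{11}$$

*Step 3: continuation.* The matrix $M(r)$ is continuous on $I_\Gamma$, so its eigenvalues are locally bounded there. The coefficients of the monic polynomial $\chi_r$ are therefore bounded near each point of $I_\Gamma$. Being rational, they have no poles in $I_\Gamma$.

By continuity, the roots of $\chi_r$ are eigenvalues of $M(r)$ for every $r\in I_\Gamma$, including the points of $\mathcal F$. By Lemma 11(ii), they never meet the unit circle. The number of roots outside that circle, counted with multiplicity, is thus constant on the interval $I_\Gamma$. It is positive for large $r$ by Step 1 and (11). Applying (11) again proves the claim for every $r\in I_\Gamma\setminus\mathcal F$. □

**Theorem 13:** Fix $f,g,h,A,B,\alpha,\beta,\kappa$ and $\mathcal V$ as in Assumption 7, and let $\mathcal B$ be as in Lemma 6. There is a countable set $\mathcal R\subset\mathbb R$ with the following property.

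Let $r\notin\mathcal R$ satisfy Assumption 7(iii), let $b\notin\mathcal B$, and let $\omega^0$ be arbitrary. Then, for all $v\in\mathcal V$ outside a countable union of proper affine subspaces of $\mathcal V$, every sequence generated by Algorithm 1 from $\omega^0$ satisfies one of the following alternatives:

(i) $F_v(w^k)\to-\infty$.

(ii) There are $\omega^*$, $c_0>0$ and $\gamma\in(0,1)$ with $\|\omega^k-\omega^*\|\le c_0\gamma^k$ for all $k$. Moreover, $z^*=b-Cw^*$, $\lambda^*=\nabla h(z^*)$, and $w^*$ is a strict local minimizer of $F_v$ with quadratic growth (6).

In particular, (ii) holds if the sequence is bounded or if $F_v$ is bounded below.

*Proof:* Let $\mathcal R$ contain every $r$ for which $D_f+rI$ or $D_g+\kappa rI$ is singular on some sheet. Add the finite exceptional set of Lemma 12 for every finite list of modes ending in a saddle mode. There are countably many lists, so $\mathcal R$ is countable.

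Fix $r$, $b$ and $\omega^0$ as in the statement. Discard the $v\in\mathcal V$ for which $(v,b)$ is not regular. For each list ending in a saddle mode $\Gamma$ with $r\in I_\Gamma$, also discard

$$\{v\in\mathcal V:J(r)v+c(r,b,\omega^0)\in E_\Gamma(r)\}. \tag{12}$$

By Lemmas 6 and 12, we have discarded only countably many proper affine subspaces of $\mathcal V$.

Take a remaining $v$ and a sequence for which (i) fails. By Lemma 9, there are a nonsingular mode $\Gamma$ and an index $p\ge1$ such that $\Gamma_k=\Gamma$ for $k\ge p$, and $\omega^k\to\omega^*=\omega_\Gamma(v,b)$. Since $r\notin\mathcal R$, the matrix inequalities in (5) are strict. Thus $r\in I_\Gamma$, and every step has the form (7).

The limit is a fixed point of the map (7) for $\Gamma$. Consequently,

$$\omega^{p+k}-\omega^*=M_\Gamma(r)^k(\omega^p-\omega^*)\qquad(k\ge0),$$

and $\omega^p-\omega^*\in E_\Gamma(r)$. An orbit of a matrix that tends to zero does so geometrically, which gives the rate.

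If $\Gamma$ were a saddle mode, then (10) would place $v$ in the set (12) for the list $\Gamma_1,\dots,\Gamma_p$. That set was discarded. Hence $S_\Gamma\succ0$, and Lemma 10 gives (6). The identities for $z^*$ and $\lambda^*$ follow from Lemma 9 and $\xi_z^k=\nabla h(z^k)$.

Finally, $F_v$ is bounded below on bounded sets, so (i) cannot hold for a bounded sequence. □

Alternative (ii) includes the finite length and criticality asserted in [15, Theorem 19]. For the least squares loss, the observation $b$ can take over the role of the perturbation.

**Corollary 14:** Let $v=0$ and $h=\frac12\|\cdot\|^2$, let Assumption 7(i)–(iii) hold, and let $f,g$ be bounded below. Suppose that $C$ is injective on the direction space of $P\times P'$ for every piece $P$ of $f$ and $P'$ of $g$. Start Algorithm 1 from

$$w^0,\qquad z^0=\lambda^0=b-Cw^0 .$$

Then, for all but countably many admissible $r$, every fixed $w^0$ and almost every $b$, the iterates converge linearly to a strict local minimizer of (1) together with its multiplier.

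*Proof:* Substitute $z=z'+b$ and $\lambda=\lambda'+b$. Up to the constant $\frac12\|b\|^2$, both $L_\beta$ and $F_0$ become those of (1) with right-hand side $0$ and perturbation $v=C^Tb$. The initial point becomes $(w^0,-Cw^0,-Cw^0)$, which is independent of $b$.

The injectivity hypothesis says that $\mathcal V=\operatorname{range}C^T$ is sufficient, and Lemma 6 gives $\mathcal B=\emptyset$. Theorem 13 applies, and its alternative (i) is impossible. Since $b\mapsto C^Tb$ maps onto $\mathcal V$, the excluded $b$ lie in countably many proper affine subspaces of $\mathbb R^l$. □

## IV. APPLICATION AND COUNTEREXAMPLES

We first return to background/foreground extraction. As in [15], let $A=B$ be the blur, let $h=\frac12\|\cdot\|^2$, and let $g$ be the indicator of the videos whose frames are all equal and whose entries lie in $[-1,1]$. Let $f(x)=\sum_{i,t}\phi(x_{it})$, where $i$ indexes pixels, $t$ indexes frames, and $\phi\ge0$ is a finite piecewise quadratic penalty such as MCP or SCAD. Theorem 13 applies for every blur. If the blur is injective, then $F_v$ is coercive, so only alternative (ii) can occur.

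To dispense with $v$, add to $f$ the constraint that each pixel is free of foreground in at least one frame. The $x$-step stays explicit: threshold all entries, and if a pixel has no zero entry, set to zero the entry for which this costs least.

With an injective blur, the hypothesis of Corollary 14 now holds. Indeed, let $(d_x,d_y)$ be parallel to a product of pieces and satisfy $A(d_x+d_y)=0$. Then $d_x=-d_y$ is constant in time and has a zero entry at every pixel, so it vanishes. Hence, if the noise in $b$ has a density, Algorithm 1 with the parameters and initialization of Corollary 14 converges almost surely to a strict local minimizer.

We next show that the restrictions in Theorem 13 cannot simply be removed. Both examples use one construction. Take $A=B=0$, $n=l=1$ and $g=h=\frac12(\cdot)^2$. Write $x=(t,X)$ and $v_x=(v_0,W)$, using Frobenius norms for matrices.

Let $\Sigma_0=\{0\},\Sigma_1,\dots,\Sigma_p$ be compact subsets of the ball of radius $\sqrt2$, and let $\varphi_j:\Sigma_j\to[-1,1]$ be continuous. Set

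$$f(10j,X)=-100j+\varphi_j(X)\qquad(X\in\Sigma_j,\ 0\le j\le p),$$

and $f=+\infty$ elsewhere. Then $F_v$ is coercive. The $x$-step minimizes

$$\varphi_j(X)+\tfrac r2\big\|X-X^k-\tfrac1rW\big\|^2+\tfrac r2\big(10j-t^k-\tfrac{10+v_0}r\big)^2$$

over $j$ and $X\in\Sigma_j$.

Suppose that $(r,v_0,t^0,X^0)$ is close to $(1,0,-10,0)$ and that $\|W\|\le\frac14$. The sum of the first two terms lies in $[-1,7]$. By induction on $k$, the last term is smaller for $j=\min\{k,p\}$ than for any other $j$, by at least $40$. Thus $X^1=0$ and $x^{k+1}\in\{10j\}\times\Sigma_j$ with $j=\min\{k,p\}$.

Let $a_j\in\mathbb R^2$ be the unit vector at angle $(5-j)\pi/3$, for $j=1,\dots,5$. Then

$$\langle a_j,a_{j+1}\rangle=\tfrac12,\qquad a_1=-a_4,\qquad a_2=-a_5,\qquad a_3=a_4-a_5 .$$

**Example 15 (exceptional parameters and data):** Let $p=5$. For $j\ge1$, let $\Sigma_j$ be the segment $[-a_j,a_j]$. Let $\varphi_j=\frac12c_j\|\cdot\|^2$, with $c_2=-\frac{11}{12}$, $c_5=-\frac47$ and all other $c_j=0$. Then $f$ is piecewise quadratic.

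For $r=1$ and small $W$, we have $X^{j+1}=u_ja_j$ for $1\le j\le5$, where

$$u_0=0,\qquad u_j=\frac{u_{j-1}/2+\langle a_j,W\rangle}{1+c_j}.$$

Therefore

$$u_5=\tfrac73\big\langle\tfrac34a_1+\tfrac32a_2+\tfrac14a_3+\tfrac12a_4+a_5,\,W\big\rangle=-\tfrac74\langle a_5,W\rangle .$$

The point $u_5a_5$ is the strict maximizer of $\varphi_5-\langle W,\cdot\rangle$ on $\Sigma_5$, and all later steps leave it fixed. So for $r=1$ the conclusion of Theorem 13 fails for an open set of $v$, and $\mathcal R$ cannot be taken empty.

If $W=0$, then $X^k=0$ for all $k\ge1$, for every $r$ near $1$ and an open set of initial points. Thus random parameters and random initialization cannot replace generic data.

**Example 16 (semialgebraic data):** Let $X\in\mathbb R^{3\times2}$, $p=4$ and $\varphi_j=0$. Set

$$\Sigma_j=\{ua_{j+2}^T:u\in\mathbb R^3,\ \|u\|=1\}\quad(j=1,2,3),\qquad \Sigma_4=\{X:X^TX=I\}.$$

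Then $f$ is semialgebraic, and each step projects $Y=X^k+W/r$ onto the relevant set. For $1\le j\le3$ and $a=a_{j+2}$, the projection is $Yaa^T/\|Ya\|$, provided $Ya\ne0$. For $j=4$, it is the polar factor $Y(Y^TY)^{-1/2}$, provided $Y$ has rank two.

Let $W$ have rank two, and write $W=QG$ with $Q^TQ=I$ and $G\succ0$. The projection formulas show that $X^k=QR^k$ for $k\ge1$, with $2\times2$ matrices $R^k$. For $j=1,2,3$ we have $R^{j+1}=u_ja_{j+2}^T$, where $u_1,u_2,u_3$ are the normalizations of

$$Ga_3,\qquad \tfrac12u_1+\tfrac1rGa_4,\qquad \tfrac12u_2+\tfrac1rGa_5 .$$

The matrix $R^5$ is the polar factor of $u_3a_5^T+G/r$, whose determinant is

$$\det(G/r)\,\big(1+r\,a_5^TG^{-1}u_3\big).$$

For $r=1$ and $G=\varepsilon I$ with $\varepsilon\downarrow0$, we have $u_3\to a_3$, and $\langle a_5,a_3\rangle=-\frac12$. The determinant is thus negative for a small fixed $\varepsilon$, and it remains negative on a nonempty open set of $(r,W)$.

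On this set, $R^5$ is an orthogonal matrix of determinant $-1$. Adding $G/r$, whose norm is less than one, does not change the sign of the determinant of an orthogonal matrix. Hence $R^k$ is a reflection for all $k\ge5$.

Every cluster point of $X^k$ is therefore of the form $X^*=QR$ with $R$ a reflection. Choose unit vectors $e\in\mathbb R^2$ and $u\in\mathbb R^3$ with $Re=-e$ and $Q^Tu=0$. The curve

$$X(\tau)=X^*+\big((\cos\tau-1)X^*e+(\sin\tau)u\big)e^T$$

lies in $\Sigma_4$, and

$$\langle W,X(\tau)-X^*\rangle=(1-\cos\tau)\,e^TGe>0$$

for small $\tau\ne0$. So no cluster point is a local minimizer of $F_v$. This happens on a nonempty open set of $(r,v,\omega^0)$, although $F_v$ is coercive and semialgebraic.

## V. CONCLUSION

For piecewise quadratic problems satisfying Assumption 7, with generic data and all but countably many linearization parameters, the critical point in the theorem of [15] is a strict local minimizer and is approached at a linear rate. Neither damping nor injected noise is needed, and the iterates are bounded unless the objective tends to $-\infty$. The statement does not extend to all semialgebraic problems. Example 16 relies on a nonseparable function with rotational symmetry, so it leaves open whether the result holds for separable penalties such as the bridge, fraction and logistic regularizers.
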